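# On the Iteration Complexity of Oblivious Algorithms with Matrix Coefficients for Non-Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An *oblivious* first-order algorithm forms new points from old points and subgradients through linear maps that are fixed in advance. Arjevani and Shamir proved that such algorithms need $\Omega(\sqrt{L/\epsilon})$ iterations on $L$-smooth convex functions in every dimension $d$, and asked for lower bounds in the non-smooth case. We settle this question for their general model, in which the coefficients are matrices, up to factors that are polynomial in $d$ and polylogarithmic in the other parameters.

For globally Lipschitz convex functions, we give a deterministic oblivious algorithm that needs only $\mathrm{poly}(d,\ln(1/\epsilon))$ subgradients. It uses no projection, normalization, comparison or function value. For functions that have a minimizer of norm at most $R$ and are $G$-Lipschitz only on the ball of radius $D\ge 8R$, the complexity of randomized oblivious algorithms with small failure probability is $\tilde\Theta(1+\sqrt{GR^2/(D\epsilon)})$. No randomness is needed if subgradients outside the ball have norm at most $G\|x\|/D$. Thus, in fixed dimension, the accelerated rate is attainable without smoothness, and quadratics are essentially the hardest instances. Our algorithms know the problem parameters, choose their own initialization, store $O(d)$ points and work in exact arithmetic.

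## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is convex, has a minimizer of norm at most $R$, and is accessed through subgradients. The goal is an *$\epsilon$-optimal* point, one with $f(x)\le\min f+\epsilon$.

For $G$-Lipschitz functions there are two classical families of algorithms. Subgradient methods take linear steps with prescheduled coefficients and need $O((GR/\epsilon)^2)$ iterations. Cutting-plane methods need as few as $O(d\ln(GR/\epsilon))$, but process the subgradients in a highly nonlinear way [11]. The oracle model cannot tell whether this nonlinearity is necessary, since it does not restrict how information is processed.

To address questions of this kind, Arjevani and Shamir [1], building on [2], introduced *oblivious $p$-CLI* algorithms. Such an algorithm stores $p$ points and updates them linearly, using matrices that may depend on time and on the parameters of the function class. On a quadratic, its iterates are polynomials in the curvature. For $L$-smooth functions this yields the lower bound
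$$\Omega\big(\sqrt{LR^2/\epsilon}\big) \tag{1}$$
in every dimension, including $d=1$. So on smooth problems in fixed dimension, oblivious algorithms are exponentially slower than cutting-plane methods. Two questions remain.

- **What happens without smoothness?** The closing section of [1] states an $\Omega(1/\epsilon)$ bound for $p=1$ and leaves other $p$-CLIs open.
- **How far does the polynomial method reach?** It uses only quadratics, and one would expect general convex functions to be much harder.

We show that in fixed dimension they are not, once matrix coefficients are allowed. In the table below, the last column hides factors polynomial in $d$ and polylogarithmic in the other parameters.

| Convex functions | Classical dimension-free rate | Oblivious $p$-CLIs (this paper) |
|---|---|---|
| $G$-Lipschitz on $\mathbb R^d$ | $(GR/\epsilon)^2$ | $\tilde O(1)$, deterministic |
| $L$-smooth plus $G$-Lipschitz | $\sqrt{LR^2/\epsilon}+(GR/\epsilon)^2$ | $\tilde\Theta(1+\sqrt{LR^2/\epsilon})$, deterministic |
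| $G$-Lipschitz on the ball of radius $8R$ | $(GR/\epsilon)^2$ | $\tilde\Theta(\sqrt{GR/\epsilon})$, with high probability |

The main idea is that the objective itself supplies the missing nonlinearity. Whenever plain gradient steps fail to solve a proximal subproblem, the subgradient map saturates at some scale. We turn this unknown saturation into an accurate $\max\{0,\cdot\}$ gate, using coefficients that do not depend on $f$. With that gate, a linear algorithm can run a cutting-plane method.

Earlier work on prescheduled methods gives polynomial rates. When the dimension is unrestricted, the minimax error of $N$ steps with scalar coefficients is $GR/\sqrt{N+1}$ [6], and Zoll and Grimmer [16] describe all the optimal schedules. For the last iterate of the constant-step projected subgradient method, Beretta et al. [3] obtain the sharp order $GR\sqrt{\min\{d,\ln N\}/N}$. Randomized smoothing [7] needs $O(d^{1/4}GR/\epsilon)$ rounds, but its guarantee still uses order $(GR/\epsilon)^2$ subgradients. The classical rate in the second row is due to Lan [10]. We are not aware of an earlier oblivious algorithm attaining any of the upper bounds in the last column.

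Our contributions are as follows.

- In Section 3 we prove nearly matching upper and lower bounds for convex functions whose subgradients are bounded on a ball. The lower bound is a small adaptation of [1]. The upper bound is the main result.
- Also in Section 3, we show that an oblivious algorithm can compute a proximal point of such a function to high accuracy with polylogarithmically many subgradients.
- In Section 4.1 we deduce that, in fixed dimension, no lower bound polynomial in $1/\epsilon$ holds for Lipschitz functions, or for functions whose gradient is Hölder with exponent below one.
- In Section 4.2 we obtain accelerated rates without smoothness, including the strongly convex case.

## 2 Framework

### 2.1 Definitions

All norms are Euclidean, and balls are centered at the origin unless stated otherwise. An instance is a convex $f:\mathbb R^d\to\mathbb R$ together with an *oracle*, that is, an arbitrary fixed map $g$ with $g(x)\in\partial f(x)$. Our guarantees hold for every such map. We write $\mathrm{poly}(\cdot)$ for a quantity bounded by a polynomial with absolute constants.

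**Definition 1 (Function classes).** Let $L>0$ and $D\ge8R>0$. The class $\mathcal F_{\rm loc}(L,D,R)$ consists of the convex functions that have a minimizer of norm at most $R$ and whose subgradients have norm at most $LD$ on the ball of radius $D$. The subclass $\mathcal F_{\rm glob}(L,D,R)$ consists of those that satisfy
$$\|v\|\le L\max\{D,\|x\|\}\qquad\text{for all }x\in\mathbb R^d,\ v\in\partial f(x).$$

Neither class assumes differentiability. The parameter $L$ is a Lipschitz constant divided by the radius on which it is valid. Since the origin is $LDR$-optimal, we always assume $0<\epsilon\le LDR$.

**Definition 2 (Oblivious $p$-CLI, after [1]).** An oblivious $p$-CLI generates points by
$$x_i^{(k+1)}=\sum_{j=1}^p\Big(A^{(k)}_{ij}\,g(x_j^{(k)})+B^{(k)}_{ij}\,x_j^{(k)}\Big),\qquad i=1,\dots,p, \tag{2}$$
and returns $x_p^{(N)}$. The number $N$, the $d\times d$ matrices and the initial points depend only on the side-information: the dimension, the parameters of the class, and the target accuracy and confidence. In a *randomized* oblivious $p$-CLI, the matrices and initial points are drawn in advance, independently of the instance.

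A point $x_j^{(k)}$ is a *query* if some $A_{ij}^{(k)}$ is nonzero. We judge a randomized algorithm by the probability that its output is $\epsilon$-optimal, whereas [1] considers the expected iterate.

### 2.2 Linear Routines and Scope of Work

It is convenient to describe algorithms as programs. A *linear routine* is a fixed finite sequence of instructions on real registers. Each instruction does one of two things:

1. It overwrites a register with a fixed affine combination of registers.
2. It calls the oracle on the contents of some registers and stores the answer.

There is no branching, and registers are never multiplied together.

A linear routine with $s$ registers and $N$ calls to $g$ is an oblivious $p$-CLI with $p=\lceil s/d\rceil+2$, with $N+1$ iterations, and with at most one query per iteration. To see this, pack the registers into the coordinates of $p-2$ points. Keep the vector $e_1$ in one more point, to provide constants. Use the last point for the next query, and finally for the output. A call, together with the affine instructions that follow it, is then one update of the form (2). All initial points are zero except for $e_1$.

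Our results concern the power of the model and are not practical proposals. Arithmetic is exact, and the coefficients may be exponentially large in the polynomial factors below. So may the queries of the deterministic algorithm. For $d\ge2$ the construction needs coefficients that are not multiples of the identity.

## 3 Nearly Tight Bounds on the Iteration Complexity of Oblivious $p$-CLIs

Our main result is that the rate (1) is attainable with no smoothness assumption.

**Theorem 1.** *There are oblivious $p$-CLIs with $p=O(d)$ and at most one query per iteration that have the following guarantees.*

*(a) A deterministic algorithm returns an $\epsilon$-optimal point of every $f\in\mathcal F_{\rm glob}(L,D,R)$ after*
$$\Big(1+\sqrt{LR^2/\epsilon}\Big)\cdot\mathrm{poly}\Big(d,\ln\frac{LD^2}{\epsilon}\Big)$$
*iterations.*

*(b) For every $\delta\in(0,1/2]$, a randomized algorithm runs for*
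$$\Big(1+\sqrt{LR^2/\epsilon}\Big)\cdot\mathrm{poly}\Big(d,\ln\frac{LD^2}{\epsilon\delta}\Big)$$
*iterations. For every $f\in\mathcal F_{\rm loc}(L,D,R)$, with probability at least $1-\delta$, all its queries lie in the ball of radius $D$ and its output is $\epsilon$-optimal.*

The polynomial method of [1] shows that the first factor is necessary, even on the smaller class.

**Theorem 2.** *Let $d$ and $p$ be arbitrary. Suppose that, for each $f\in\mathcal F_{\rm glob}(L,D,R)$, an oblivious and possibly randomized $p$-CLI with $N$ iterations returns an $\epsilon$-optimal point with probability at least $1-\delta$, where $\delta\le\sqrt{\epsilon/(LR^2)}$. Then*
$$N\ge\tfrac14\sqrt{LR^2/\epsilon}-1.$$

Theorem 1 follows by running the accelerated proximal point method [9] on top of the next result. Write
$$\mathrm{prox}_{\lambda f}(y)=\arg\min_x\Big\{\lambda f(x)+\tfrac12\|x-y\|^2\Big\}.$$

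**Theorem 3.** *For $\zeta,\delta\in(0,1/2]$ there are a number $\lambda$ and a randomized linear routine, both determined by $d,L,D,\zeta,\delta$, with the following properties.*

- *We have $1\le1/(\lambda L)\le\mathrm{poly}(d,\ln\frac1{\zeta\delta})$.*
- *The routine uses $O(d^2)$ registers and $\mathrm{poly}(d,\ln\frac1{\zeta\delta})$ calls.*
- *For every $f\in\mathcal F_{\rm loc}(L,D,R)$ and every input $y$ with $\|y\|\le D/2$, with probability at least $1-\delta$, it queries only in the ball of radius $D$ and returns a point within $\zeta D$ of $\mathrm{prox}_{\lambda f}(y)$.*

*On $\mathcal F_{\rm glob}(L,D,R)$, the same accuracy is always attained by a deterministic routine with unrestricted queries, with $\delta$ removed from the bounds.*

The proofs are in Appendix A. The proof of Theorem 3 can be sketched in four steps.

First, we run the fixed-point iteration $x\leftarrow y-\lambda g(x)$ and call the result $w$. The function
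$$\varphi(t)=\sum_{i=1}^d g_i(w+te_i)$$
is nondecreasing, and a linear routine can evaluate it. If $w$ is far from the proximal point, then $\varphi$ is much steeper on some short interval than it is at scale $D$. In this sense, $\varphi$ saturates.

Second, we iterate odd functions built from $\varphi$. This gives a bounded, odd, nondecreasing function $\Psi$ that raises extremely small inputs to at least the error of $w$. If queries must stay in the ball, we first locate a point around which $\varphi$ is steep at all small scales. This is the only use of randomness.

Third, we average $\Psi$ over many scales with geometric weights. Whatever $\Psi$ is, the average is either negligible or close to $c\cdot\mathrm{sign}(t)$, for an unknown amplitude $c$. A feedback loop turns this rough sign function into $\max\{0,t\}$ with exponentially small error.

Fourth, we run a branch-free ellipsoid method, written with affine maps and $\max\{0,\cdot\}$ alone. Such a program is positively homogeneous, so it can use $c$ as its unit of length without knowing its value. If $c$ is too small for the gates to work, the program barely moves $w$, and in that case $w$ was already accurate.

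Several ingredients are classical. The feedback loop uses the geometric step sizes of Shor and Goffin [13, 8], and resembles analog-to-digital conversion with imperfect quantizers [4]. The determinant argument is Shor's [13], and multiplication by $\max\{0,\cdot\}$ gates is due to Yarotsky [15]. Local variation of subgradients appears as a complexity measure in [5]. Siegelmann and Sontag [14] showed that linear systems coupled to a *known* saturation are computationally universal. Here the nonlinearity is chosen adversarially after the coefficients are fixed, and it may be absent altogether.

## 4 Growth Conditions in Oblivious Optimization

### 4.1 No Quadratics, No Polynomial Lower Bound

If subgradients grow sublinearly, we can make $L$ as small as we like by enlarging $D$. Theorem 1 depends on $D$ only through a logarithm.

**Corollary 1.** *Let $\epsilon\le GR/8$. A deterministic oblivious $O(d)$-CLI finds an $\epsilon$-optimal point of every convex function that is $G$-Lipschitz on $\mathbb R^d$ and has a minimizer of norm at most $R$, using $\mathrm{poly}(d,\ln(GR/\epsilon))$ iterations and subgradients.*

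**Proof.** Apply Theorem 1(a) with $L=\epsilon/R^2$ and $D=GR^2/\epsilon$. ∎

This answers the closing question of [1] for general oblivious $p$-CLIs: there is no dimension-independent lower bound $\Omega(\epsilon^{-\alpha})$, for any $\alpha>0$. Some polynomial dependence on $d$ in the number of subgradients is unavoidable, by the oracle lower bounds of [11].

The same happens if $\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^\theta$ on $\mathbb R^d$ with $0<\theta<1$. Then $\|\nabla f(x)\|\le M(\|x\|+R)^\theta$, so Theorem 1(a) applies with
$$L=\epsilon/R^2,\qquad D=R\max\big\{8,\ (2MR^{1+\theta}/\epsilon)^{1/(1-\theta)}\big\}.$$
For fixed $d$, the complexity is therefore polylogarithmic in $1/\epsilon$ for each $\theta<1$. At $\theta=1$ it is of order $\epsilon^{-1/2}$, by (1).

### 4.2 Acceleration without Smoothness

Taking $D=8R$ and $L=G/D$ in Theorems 1(b) and 2 gives the last row of the table. In fixed dimension, a randomized oblivious algorithm thus attains error $\tilde O(GR/N^2)$ with high probability, assuming only a subgradient bound on that ball.

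For the second row, let $f$ be the sum of an $L$-smooth and a $G$-Lipschitz convex function. Its subgradients at $x$ have norm at most $L(\|x\|+R)+2G$. Hence
$$f\in\mathcal F_{\rm glob}\big(2L,\ \max\{8R,4G/L\},\ R\big).$$
Theorem 1(a) then matches (1), and $G$ enters only through logarithms. The algorithm sees only subgradients of the sum.

More generally, suppose that for each $r\ge8R$ we are given a bound $\Gamma(r)\in(0,\infty]$ on the subgradients in the ball of radius $r$. Let $L_\Gamma=\inf_r\Gamma(r)/r$, and assume $0<L_\Gamma<\infty$. The resulting class contains $\mathcal F_{\rm glob}(L_\Gamma,8R,R)$. It is contained in $\mathcal F_{\rm loc}(2L_\Gamma,D,R)$ for any $D$ with $\Gamma(D)\le2L_\Gamma D$. So its high-probability complexity is $1+\sqrt{L_\Gamma R^2/\epsilon}$, up to the factors in Theorem 1(b). Up to constants, $L_\Gamma$ is the curvature of the steepest quadratic in the class.

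The strongly convex bound of [1] is also attained without smoothness.

**Corollary 2.** *If $f$ is moreover $\mu$-strongly convex with $\mu$ known, and $\kappa=L/\mu$, then both parts of Theorem 1 hold with*
$$\sqrt\kappa\cdot\mathrm{poly}\Big(d,\ln\frac{\kappa LD^2}{\epsilon\delta}\Big)$$
*iterations, where $\delta=1/2$ in part (a). For $\kappa\ge4$, every deterministic oblivious $p$-CLI for this class needs $\Omega\big(\sqrt\kappa\ln\frac{\mu R^2}{2\epsilon}\big)$ iterations.*

The upper bound uses restarts. Both parts are proved in Appendices A.1 and A.2.

## 5 Summary

We determined the iteration complexity of oblivious $p$-CLIs on convex functions with prescribed subgradient growth, up to factors polynomial in $d$ and in logarithms. The lower bound from quadratics is always nearly tight, and non-smoothness adds only polylogarithmic factors in fixed dimension.

A substantially stronger dimension-independent lower bound must therefore restrict the model. Two restrictions are not settled here: scalar coefficients in dimension $d\ge2$, and deterministic algorithms on $\mathcal F_{\rm loc}$. We have also made no attempt to optimize the polynomial factors.

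## A Proofs

Throughout the appendices, $q=9/10$, $t_+=\max\{0,t\}$, and $h^{\circ n}$ is the $n$-fold composition of $h$. The lemmas of Appendix B do not depend on the theorems.

### A.1 Proof of Theorem 1

Set $X=dLD^2/(\epsilon\delta)$, with $\delta=1/2$ in part (a). Since $\epsilon\le LDR$, we have $X\ge16$ and $R/D\ge1/X$.

Take the routine of Theorem 3 with accuracy and failure probability both equal to $\zeta=X^{-C}$, where $C$ is an absolute constant to be chosen. In part (a), take its deterministic version. Let $T=\lceil4R/\sqrt{\lambda\epsilon}\,\rceil$. Since $1/(\lambda L)\le\mathrm{poly}(d,C\ln X)$, we have $T\le\mathrm{poly}(C,X)$. So a sufficiently large $C$ ensures
$$\zeta D\le\frac{R}{T(T+1)},\qquad \zeta LD^2\le\frac\epsilon2,\qquad T\zeta\le\delta.$$

Run the method of Lemma 5 from $x_0=0$. Compute each proximal point by the routine, with fresh randomness. The whole procedure is a linear routine with $O(d^2)$ registers.

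As long as the earlier calls have succeeded, Lemma 5 gives $\|y_k\|\le4R\le D/2$, so Theorem 3 applies to the next call. Hence all calls succeed with probability at least $1-\delta$, and they always succeed in part (a). In that event $x_T$ and $p_T$ lie in the ball of radius $D$, and
$$f(x_T)-\min f\le\frac{8R^2}{\lambda T^2}+LD\cdot\zeta D\le\epsilon.$$
The number of queries is $T\cdot\mathrm{poly}(d,\ln X)$, as claimed. ∎

**Upper bound in Corollary 2.** The subgradient bound forces $\mu\le L$. Replace $X$ by $\kappa X$, and let $T=\lceil16/\sqrt{\lambda\mu}\,\rceil$. Suppose a run starts within $R'$ of the minimizer $x^*$, where $\epsilon/(LD)\le R'\le R$. For large $C$ we have $\zeta D\le R'/(T(T+1))$. Lemma 5 and strong convexity then give $\|p_T-x^*\|\le R'/4$, and so $\|x_T-x^*\|\le R'/2$.

After $\lceil\log_2(LDR/\epsilon)\rceil$ such runs, the distance to $x^*$ is at most $\epsilon/(LD)$, which implies $\epsilon$-optimality. For large $C$ the total failure probability is at most $\delta$. ∎

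### A.2 Proof of Theorem 2

We follow [1], using two instances to cancel the initialization. For $0<\eta\le L/2$, the functions
$$f_{\eta,\pm}(x)=\tfrac\eta2\|x\mp Re_1\|^2$$
belong to $\mathcal F_{\rm glob}(L,D,R)$. Put $\eta_j=\frac L2\cos^2\frac{j\pi}{2N+1}$ for $j=0,\dots,N$.

If $(2N+2)\delta\ge1$, the claim follows from the bound on $\delta$. Otherwise, some realization of the algorithm succeeds on all $2N+2$ functions $f_{\eta_j,\pm}$. Fix this realization.

Half the difference of its runs on $f_{\eta,+}$ and $f_{\eta,-}$ obeys (2), with zero initial points and with $g(x)=\eta(x-Re_1)$. By induction, the first coordinate of its output is $R(1-P(\eta))$, where $P$ is a polynomial of degree at most $N$ with $P(0)=1$. So one of the two runs has error at least $\eta R^2P(\eta)^2/2$.

Let $T_{2N+1}$ be the Chebyshev polynomial. Let $P_*(\eta)$ be $T_{2N+1}(s)/s$ at $s=\sqrt{2\eta/L}$, normalized so that $P_*(0)=1$. This is a polynomial of degree $N$. Its signs alternate on the points $\eta_j$, and
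$$\eta_jP_*(\eta_j)^2=\frac{L}{2(2N+1)^2}.$$
If $|P|<|P_*|$ at every $\eta_j$, then $P_*-P$ is nonzero and has $N$ positive roots as well as the root $0$. This is impossible. Hence $\epsilon\ge LR^2/(4(2N+1)^2)$, which gives the claim. ∎

**Lower bound in Corollary 2.** Restrict $\eta$ to $[\mu,L/2]$. Lemma 2 of [1] states that every $P$ of degree at most $N$ with $P(0)=1$ satisfies
$$\max_{[\mu,L/2]}|P|\ge\left(\frac{\sqrt{\kappa/2}-1}{\sqrt{\kappa/2}+1}\right)^N.$$
Combine this with $\epsilon\ge\mu R^2P(\eta)^2/2$. ∎

### A.3 Proof of Theorem 3

We treat the *local* case $\mathcal F_{\rm loc}$ and the *global* case $\mathcal F_{\rm glob}$ together.

**Normalization.** Replace $g(x)$ by $g\big(y+\frac D{40d}x\big)/(4dLD)$, and rescale $f$ accordingly. The new ball of radius $20d$ corresponds to a subset of the original ball of radius $D$. On it, all subgradients have norm at most $1/(4d)$. In the global case we also have, everywhere,
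$$\|g(x)\|\le\frac1{4d}\max\Big\{1,\frac{\|x\|}{20d}\Big\}.$$
It suffices to approximate $\hat x=\mathrm{prox}_{\nu f}(0)$ to within $\zeta$, for the value of $\nu$ chosen below. This corresponds to $\lambda=\nu/(160d^2L)$.

**Parameters.** Take the program and the number $W$ of Lemma 4 for accuracy $\eta=\zeta/2$. Set
$$c_0=\frac{\zeta}{13W\sqrt d},\qquad \tau=\frac{c_0}{24W^2}.$$
Let $J\ge6$ be the least integer with $10q^J\le c_0$. Let $n$ be the least integer with $2^{-n}\le\tau^J$, so that $2^{-n}\le c_0$. Both $J$ and $n$ are $\mathrm{poly}(d,\ln(1/\zeta))$. Let $Q$ be as in Lemma 3, and set $\nu=1/(64dQ)$. None of these numbers depends on the instance.

**Step 1: a warm start.** Let $x_0=0$, $x_{k+1}=-\nu g(x_k)$ and $w=x_n$. Write $\hat x=-\nu\hat g$ with $\hat g\in\partial f(\hat x)$. Monotonicity gives $\langle\hat g-g(0),\hat x\rangle\ge0$, so $\|\hat x\|\le\nu\|g(0)\|$. Thus $\hat x$ and all the $x_k$ have norm at most $\nu/(4d)$.

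Define
$$\varphi(t)=\sum_{i=1}^dg_i(w+te_i),\qquad\psi(t)=\varphi(t)-\varphi(-t),\qquad \rho=\max\{t\in[0,1]:\psi(t)\ge2Qt\}.$$
By convexity $\varphi$ is nondecreasing, so the maximum is attained. We have $|\varphi(t)|\le1/4$ for $|t|\le19d$. In the global case we also have $|\varphi(t)|\le\max\{1,|t|\}/4$ for all $t$.

It follows that $\psi(t)\le2Qt$ for $\rho<t\le19d$. Let $s>0$ satisfy $\rho\le s\le9\sqrt d$. Lemma 2 with $t=2\sqrt d\,s$ gives
$$\nu\|v-g(w)\|\le s/8\qquad\text{whenever }\|x-w\|\le s\text{ and }v\in\partial f(x). \tag{3}$$

Let $\Delta_k=\|x_k-\hat x\|$, and suppose $\Delta_n>\rho$. Both $x_k$ and $\hat x$ are within $\Delta_n+\Delta_k$ of $w$. So (3) yields
$$\Delta_{k+1}=\nu\|g(x_k)-\hat g\|\le(\Delta_n+\Delta_k)/4.$$
Therefore $\Delta_n\le\Delta_n/3+4^{-n}\Delta_0$, which implies $\Delta_n\le2^{-n}$. In all cases,
$$\|w-\hat x\|\le\max\{\rho,2^{-n}\}. \tag{4}$$

**Step 2: a rough sign function.** Let $\Psi$ be the function that Lemma 3 builds from $\varphi$. In the local case its random parameters are drawn once and reused, and we assume from now on that the draw is successful. For $|t|\le1$ define
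$$\sigma(t)=\frac15\sum_{j=0}^Jq^j\,\Psi(\tau^{J-j}t),\qquad c=\sigma(1).$$
The routine computes $c$ and keeps it in a register. The function $\sigma$ is odd and nondecreasing, so $|\sigma|\le c\le2$.

Since $J\ge6$, the weights sum to at least one. Hence $c\ge\Psi(\tau^J)\ge\Psi(2^{-n})$. Lemma 3 and (4) now give
$$\max\{\rho,\|w-\hat x\|\}\le\max\{c,c_0\}. \tag{5}$$
Dropping the term $j=0$ of $\sigma(\tau)$ and shifting the index gives
$$\sigma(\tau)\ge\frac q5\sum_{j=0}^{J-1}q^j\Psi(\tau^{J-j})\ge qc-q^J.$$
Consequently,
$$c\ge c_0\quad\Longrightarrow\quad0.8c\le\sigma(t)\le c\ \text{ for all }t\in[\tau,1]. \tag{6}$$

**Step 3: an accurate positive part.** For a real input $x$ with $|x|\le2W$, let $z_0=0$ and
$$z_{k+1}=z_k-\frac W6q^kv_k,\qquad v_k=\sigma\Big(\frac{z_k}{12W}\Big)+\sigma\Big(\frac{z_k-x}{12W}\Big)-c.$$
Let $\mathrm{Pos}(x)=z_k$ for the least $k$ with $q^k\le1/(2W^2)$. By induction, the arguments of $\sigma$ lie in $[-1,1]$, $|v_k|\le3c$, and $|z_k|\le5Wc\le10W$. In particular,
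$$|\mathrm{Pos}(x)|\le5Wc. \tag{7}$$

Suppose now that $c\ge c_0$ and $|x|\le Wc$.

- If $z_k\ge x_++12W\tau$, both arguments of $\sigma$ are at least $\tau$. By (6), $v_k\ge0.6c$.
- If $z_k\le x_+-12W\tau$, one of the arguments is at most $-\tau$. By (6), $v_k\le-0.8c$.

Lemma 1 therefore gives
$$|\mathrm{Pos}(x)-x_+|\le\frac c{2W}+12W\tau\le\frac cW. \tag{8}$$

**Step 4: the correction.** Execute the program of Lemma 4 with three substitutions:

- Replace the constant $1$ by the register $c$.
- Replace each positive part by $\mathrm{Pos}$.
- Answer a query $U$ by $w+U+\nu g(w+U)$.

Return $w+U_{\rm out}$, where $U_{\rm out}$ is the program's output. All of this is a linear routine. We distinguish two cases.

*Case $c\ge c_0$.* Put
$$u^*=\frac{\hat x-w}c,\qquad H(u)=\frac{w+cu+\nu g(w+cu)}c=u-u^*+\frac\nu c\big(g(w+cu)-\hat g\big).$$
By (5), $\|u^*\|\le1$ and $\rho\le c$. Monotonicity gives $\langle H(u),u-u^*\rangle\ge\|u-u^*\|^2$. For $u\in[-3,3]^d$, applying (3) with $s=3\sqrt d\,c$ and with $s=c$ gives
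$$\|H(u)\|\le\tfrac98(3\sqrt d+1)\le5\sqrt d.$$
Dividing the program's registers by $c$ turns our execution into an execution with oracle $H$. By (8), its positive parts have error at most $1/W$ on $[-W,W]$. Lemma 4 shows that every query $U$ has norm at most $6\sqrt d$, and that
$$\|w+U_{\rm out}-\hat x\|\le c\eta\le\zeta.$$

*Case $c<c_0$.* We argue by induction over the instructions. Suppose that all earlier values of $\mathrm{Pos}$, and all coordinates of earlier answers, have absolute value at most $1$. By Lemma 4(i), the next argument of $\mathrm{Pos}$ is at most $W$ in absolute value. So (7) bounds its value by $5Wc_0\le1$.

Again by Lemma 4(i), each query, and also the output, has norm at most
$$\sqrt d\,(10W+2)c_0\le12W\sqrt d\,c_0\le\zeta.$$
Hence the next answer has norm at most $\zeta+\nu/(2d)\le1$, which closes the induction. By (5),
$$\|w+U_{\rm out}-\hat x\|\le c_0+12W\sqrt d\,c_0\le\zeta.$$

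**Resources.** The subroutines are nested to constant depth, and each makes $\mathrm{poly}(d,\ln\frac1{\zeta\delta})$ calls to the next. The program of Lemma 4 uses $O(d^2)$ registers, and everything else uses $O(d)$. In the local case, every query to $g$ has norm at most $1+6\sqrt d\le20d$. ∎

## B Technical Lemmas

The first lemma shows that geometric steps locate a point even when the magnitude of the feedback is imprecise.

**Lemma 1.** *Let $c,W,\tau>0$ and $|z^*|\le Wc$. Let $z_0=0$ and $z_{k+1}=z_k-\frac W6q^kv_k$, where $|v_k|\le3c$. Suppose that whenever $|z_k-z^*|\ge\tau$, the number $v_k$ has the sign of $z_k-z^*$ and $|v_k|\ge0.6c$. Then $|z_k-z^*|\le Wcq^k+\tau$ for all $k$.*

**Proof.** We use induction on $k$. Put $b=Wcq^k$. The step has length at most $b/2$. If $|z_k-z^*|<\tau$, the new error is therefore at most $\tau+b/2$. Otherwise, the step points toward $z^*$ and has length at least $b/10$. The new error is then at most $\max\{0.9b+\tau,\ b/2\}$. ∎

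The second lemma shows that the coordinate axes detect any variation of the subgradient.

**Lemma 2.** *Let $t>0$ and $\psi(t)=\sum_i\big(g_i(w+te_i)-g_i(w-te_i)\big)$. If $\|x-w\|\le t/(2\sqrt d)$ and $v\in\partial f(x)$, then $\|v-g(w)\|\le2\sqrt d\,\psi(t)$.*

**Proof.** The function $h(u)=f(w+u)-f(w)-\langle g(w),u\rangle$ is convex and nonnegative. The $2d$ numbers $\pm\big(g_i(w\pm te_i)-g_i(w)\big)$ are nonnegative and sum to $\psi(t)$. So the subgradient inequality gives $h(\pm te_i)\le t\psi(t)$.

Hence $0\le h\le t\psi(t)$ on the convex hull of the points $\pm te_i$, which contains the ball of radius $t/\sqrt d$. The vector $v-g(w)$ is a subgradient of $h$ at $x-w$. Moving a distance $t/(2\sqrt d)$ in its direction gives $\|v-g(w)\|\,t/(2\sqrt d)\le t\psi(t)$. ∎

The third lemma builds a bounded amplifier from an unknown monotone function.

**Lemma 3.** *Let $n\ge1$ be an integer and let $\varphi:\mathbb R\to\mathbb R$ be nondecreasing. Put*
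$$\psi(t)=\varphi(t)-\varphi(-t),\qquad r(a)=\max\{t\in[0,1]:\psi(t)\ge at\}.$$
*Consider two cases.*

- *Global: $|\varphi(t)|\le\max\{1,|t|\}/4$ for all $t$. Set $Q=1$.*
- *Local: $|\varphi|\le1/4$ on $[-2,2]$. For $\delta\in(0,1/2]$, set $m=\lceil\log_2(1/\delta)\rceil$ and $Q=4n+480m$.*

*In each case there is a linear routine with oracle $\varphi$, whose coefficients do not depend on $\varphi$, that uses $O(1)$ registers and $\mathrm{poly}(n,Q)$ calls. It computes an odd nondecreasing function $\Psi:[-1,1]\to[-1,1]$ such that*
$$r(2Q)\le\max\{\Psi(2^{-n}),\,2^{-n}\}. \tag{9}$$
*In the global case the routine is deterministic. In the local case it is randomized, it always calls $\varphi$ inside $[-2,2]$, and (9) holds with probability at least $1-\delta$.*

**Proof.** Write $\rho=r(2Q)$.

In the global case, take $\Psi(t)=\psi^{\circ n}(2^nt)$. The bound $|\psi(t)|\le\max\{1,|t|\}/2$ gives $|\Psi|\le1$. Since $\psi(\rho)\ge\rho$, monotonicity gives $\Psi(2^{-n})=\psi^{\circ n}(1)\ge\rho$.

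In the local case, one *trial* is the following procedure.

1. Draw $a$ uniformly from $\{Q+1,\dots,2Q\}$, and independently draw $U$ uniformly from $[0,1)$.
2. Let $\ell=(\psi/a)^{\circ2Qn}$. Compute $b=\ell(1)$ and $y=(1-U)\varphi(-b)+U\varphi(b)$.
3. For $|z|\le1$, define $v(z)=\ell(s_{n+2})$, where $s_0=0$ and $s_{j+1}=\varphi(z+s_j)-y$.
4. Starting from $z_0=0$, iterate $z_{k+1}=z_k-\frac13q^kv(z_k)$. Return $z_k$ for the least $k$ with $2q^k\le2^{-n-2}$.

For every draw we have $|s_j|\le1/2$ and $|\ell|\le1/(2Q)$ on $[-1,1]$. Hence $|z_k|\le5/(3Q)\le1$.

Run $m$ independent trials, with results $z^1,\dots,z^m$, and set
$$\chi(t)=\frac1m\sum_{i=1}^m\big(\varphi(z^i+t)-\varphi(z^i-t)\big),\qquad\Psi=\chi^{\circ n}.$$
These functions are odd and nondecreasing, and they are bounded by $1/2$ on $[-1,1]$. All calls lie in $[-2,2]$. To use only $O(1)$ registers, we recompute $z^i$ from the same draw whenever it is needed.

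It remains to prove (9), and we may assume $\rho\ge2^{-n}$. We analyze one trial.

*Most values of $a$ give a limiter.* The $Q$ ratios $r(a-1)/r(a)$ are at least $1$, and their product is at most $2^n$. So at most $n\le Q/4$ of them exceed $2$. Fix $a$ with $r(a-1)\le2r(a)$. Write $r=r(a)$, so that $\rho\le r\le1/(2a)$.

For $t\ge r$ we have $\psi(t)/a\ge r$. For $2r<t\le1$ we have $\psi(t)<(a-1)t$. By monotonicity it follows that
$$\psi(t)/a\le\max\{2r,(1-1/a)t\}\qquad\text{on }[0,1].$$
Since $(1-1/a)^{2Qn}\le e^{-n}\le r$, we obtain
$$|\ell|\le2r\ \text{ on }[-1,1],\qquad\ell\ge r\ \text{ on }[r,1]. \tag{10}$$

*Most levels $y$ are crossed steeply.* By (10), $r\le b\le2r$. So $y$ is uniform on an interval of length $\psi(b)\ge Qr$. Define the nondecreasing function
$$h(y')=\sup\Big(\{-3r\}\cup\{t\in[-3r,3r]:\varphi(t)\le y'\}\Big),$$
and let $t^*=h(y)\in[-b,b]$. Call $y$ *good* if
$$\varphi(t^*+s)\ge y+2ms\quad\text{and}\quad\varphi(t^*-s)\le y-2ms\qquad\text{for all }0<s\le r. \tag{11}$$

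If the first inequality fails at $s$, then $h(y+2ms)\ge t^*+s$. If the second fails, then $h(y-2ms)\le t^*-s$. So each bad $y$ is the center of an interval of length $4ms$ across which $h$ increases by at least $s$.

By the Vitali covering lemma, the bad set is covered by the fivefold enlargements of a disjoint family of these intervals. The total increase of $h$ is at most $6r$. So the bad set has measure at most $5\cdot4m\cdot6r\le Qr/4$. Thus both $a$ and $y$ are as required with probability at least $9/16$. We call such a trial *successful*.

*A successful trial locates $t^*$.* Suppose $\Delta=z-t^*\ge2^{-n-2}$. By (11) and monotonicity, the $s_j$ are nonnegative and
$$s_{j+1}\ge2\min\{\Delta+s_j,\ r\}.$$
Hence $s_j\ge\min\{2^j\Delta,2r\}$ for $j\ge1$, and so $s_{n+2}\ge2r$. By (10), $v(z)\ge r$. Symmetrically, $v(z)\le-r$ if $z-t^*\le-2^{-n-2}$. In all cases $|v(z)|\le2r$.

Lemma 1, with $c=r$ and $W=2$, now shows that the trial returns a point within $2^{-n-1}$ of $t^*$.

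*Conclusion.* With probability at least $1-2^{-m}\ge1-\delta$, some trial is successful. For $t\ge0$, the other trials contribute nonnegative terms to $\chi(t)$. So for $2^{-n}\le t\le1$, inequality (11) gives
$$\chi(t)\ge4\min\{t/2,r\}\ge\min\{2t,\rho\}.$$
Iterating this $n$ times from $t=2^{-n}$ gives $\Psi(2^{-n})\ge\rho$. ∎

The fourth lemma is a cutting-plane method with no branching, division or multiplication.

**Lemma 4.** *For $\eta\in(0,1/2]$ there are a program and a number $W\ge1$ with the following properties. The program is a fixed sequence of affine instructions, positive parts, and calls to an oracle $H:\mathbb R^d\to\mathbb R^d$. It uses $O(d^2)$ registers. Its length and $\ln W$ are $\mathrm{poly}(d,\ln(1/\eta))$.*

*(i) At each time, each register is a fixed linear combination of the constant $1$, earlier positive parts and coordinates of earlier answers. The absolute values of the coefficients sum to at most $W$. Each coordinate of a query, or of the output, has the form $-2+a-b$, where $a$ and $b$ are results of positive-part instructions.*

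*(ii) Suppose that $\|u^*\|\le1$, and that for all $u\in[-3,3]^d$,*
$$\|H(u)\|\le5\sqrt d,\qquad\langle H(u),u-u^*\rangle\ge\|u-u^*\|^2.$$
*Suppose also that positive parts of arguments in $[-W,W]$ are evaluated with error at most $1/W$. Then all their arguments lie in $[-W,W]$, all queries lie in $[-3,3]^d$, and the output is within $\eta$ of $u^*$.*

**Proof.** We first allow exact products, and then remove them.

*The exact method.* Let $\Pi$ clip each coordinate to $[-2,2]$, using the formula $-2+(t+2)_+-(t-2)_+$. Let $\mathcal N(\xi)=\xi(3-\|\xi\|^2)/2$. Set
$$K=5\sqrt d,\qquad\alpha=\frac1{24d},\qquad\omega=\frac{\eta^2}{32},$$
$$m=\lceil Cd^2\ln(d/\eta)\rceil,\qquad l=\big\lceil\log_{5/4}(15d\,2^m/\omega)\big\rceil,\qquad\gamma=\frac{\alpha\omega}{2^lK},$$
where $C$ is a large absolute constant.

Start from $u_0=v_0=0$ and $P_0=I$. For $k=0,\dots,m-1$, query $\Pi u_k$, receive an answer $a_k$, and compute
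$$\begin{aligned}
b_k&=a_k+K\,\Pi(u_k-\Pi u_k), & \xi_k&=\mathcal N^{\circ l}\big(P_k^\top b_k/(15d\,2^m)\big),\\
u_{k+1}&=u_k-\alpha P_k\xi_k, & P_{k+1}&=(1+6\alpha^2)P_k(I-\alpha\xi_k\xi_k^\top),\\
\theta_k&=\min\big\{1,(2-\|P_k^\top b_k\|^2/\omega^2)_+\big\},\quad & v_{k+1}&=v_k+\theta_k(\Pi u_k-v_k).
\end{aligned}$$
Here $\min\{1,t\}=t-(t-1)_+$. The output is $\Pi v_m$, which equals $v_m$.

*Bounds.* Suppose only that $\|a_k\|\le K$ for all $k$. Then $\|b_k\|\le15d$. On the unit ball, $\mathcal N$ multiplies its argument by a factor in $[1,3/2]$ and keeps it in the ball. The factor is at least $5/4$ when $\|\xi\|^2\le1/2$. By induction,
$$\|P_k\|\le2^k,\qquad\|\xi_k\|\le1,\qquad\xi_k=s_kP_k^\top b_k\ \text{ with }0<s_k\le2^l.$$
If $\|P_k^\top b_k\|\ge\omega$, then moreover $\|\xi_k\|^2\ge1/2$ and $s_k\le1/\omega$. All intermediate values are bounded by some $V$ with $\ln V=\mathrm{poly}(d,\ln(1/\eta))$.

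*Valid cuts.* Assume now that $a_k=H(u_k')$ for some $u_k'$ with $\|u'_k-\Pi u_k\|\le\gamma$. A coordinate of $u_k$ with absolute value $2+e$, where $e>0$, contributes at least $\min\{e,2\}(1+e)\ge e$ to $\langle\Pi(u_k-\Pi u_k),u_k-u^*\rangle$. On the other hand, $\langle a_k,u_k-\Pi u_k\rangle$ is at least $-K$ times the sum of these excesses $e$. Therefore
$$\langle b_k,u_k-u^*\rangle\ge\langle a_k,\Pi u_k-u^*\rangle\ge\|u_k'-u^*\|^2-K\gamma. \tag{12}$$

*The invariant.* We claim that $z_k=P_k^{-1}(u_k-u^*)$ satisfies $\|z_k\|\le1$. This holds for $k=0$. Assume it holds for $k$, and let $t=\langle\xi_k,z_k\rangle$. Since $t=s_k\langle b_k,u_k-u^*\rangle$, inequality (12) gives $-\alpha\le t\le1$. Hence $(t-\alpha\|\xi_k\|^2)^2\le t_++4\alpha^2$. Also,
$$(I-\alpha\xi_k\xi_k^\top)^{-2}=I+\beta_k\xi_k\xi_k^\top,\qquad0\le\beta_k\le(1-\alpha)^{-2}-1\le2\alpha+5\alpha^2\le1.$$
It follows that
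$$\begin{aligned}
(1+6\alpha^2)^2\|z_{k+1}\|^2&=\|z_k-\alpha\xi_k\|^2+\beta_k(t-\alpha\|\xi_k\|^2)^2\\
&\le1-2\alpha t+\alpha^2+\beta_k(t_++4\alpha^2)\ \le\ 1+10\alpha^2.
\end{aligned}$$
This proves the claim.

*The output.* By (12) and the invariant, $\|u_k'-u^*\|^2\le\|P_k^\top b_k\|+K\gamma$. If $\theta_k>0$, the right-hand side is at most $2\omega=\eta^2/16$, and so $\|\Pi u_k-u^*\|\le\eta/2$. Thus $\|v_m-u^*\|\le\eta/2$, provided that $\theta_k=1$ for some $k$.

Suppose there is no such $k$. Then $\|P_k^\top b_k\|>\omega$ for all $k$, and so
$$0<\det P_m\le\exp\big(m(6\alpha^2d-\alpha/2)\big)=e^{-m/(96d)}.$$
Hence the Frobenius norm satisfies $\|P_m^{-1}\|_F^2\ge e^{m/(48d^2)}$. On the other hand, $P_k^{-\top}\xi_k=s_kb_k$, so
$$\|P_{k+1}^{-1}\|_F^2\le\|P_k^{-1}\|_F^2+\beta_ks_k^2\|b_k\|^2\le\|P_k^{-1}\|_F^2+(15d/\omega)^2.$$
Together these give $e^{m/(48d^2)}\le d+m(15d/\omega)^2$, which is false for large $C$.

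*Removing products.* Let $\Lambda(t)=2t_+-4(t-\frac12)_++2(t-1)_+$. Yarotsky [15, proof of Proposition 2] shows that
$$\Big|t^2-t+\sum_{j=1}^k4^{-j}\Lambda^{\circ j}(t)\Big|\le4^{-k-1}\qquad\text{for }t\in[0,1].$$
Combine this with $|t|=t_++(-t)_+$ and $4xy=(x+y)^2-(x-y)^2$, and rescale. A product of numbers in $[-V-1,V+1]$ is then computed to error $\varepsilon'$ by $O(\ln(V/\varepsilon'))$ affine and positive-part instructions on $O(1)$ registers. Our program is the exact method with every product replaced in this way.

Compare an execution of the program with the exact method *fed the same answers*. No continuity of $H$ is needed for this comparison. The exact method has polynomially many instructions. While the discrepancy is at most $1$, each instruction multiplies it by at most $2^{\mathrm{poly}(d,\ln(1/\eta))}$ and adds its own error.

So we can first choose $\varepsilon'$, which fixes the program, and then choose $W$, so that all discrepancies stay below $\gamma/\sqrt d$ and all arguments of positive parts stay in $[-W,W]$. Both $\ln(1/\varepsilon')$ and $\ln W$ are polynomial. Inductively, each actual query is within $\gamma$ of $\Pi u_k$. It therefore lies in $[-3,3]^d$, and its answer has norm at most $K$, as the bounds above require. The output is within $\eta/2+\gamma\le\eta$ of $u^*$. This proves (ii).

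The program has polynomial length and at most exponentially large coefficients, so enlarging $W$ gives the first part of (i). The second part holds because the queries and the output are values of $\Pi$. ∎

The last lemma is a standard inexact form of Güler's method [9]; see also [12]. We include a proof because we need to control the location of the iterates.

**Lemma 5.** *Let $x^*$ minimize $f$, let $\|x_0-x^*\|\le R'$, and let $z_0=x_0$. For $k=1,\dots,T$, let*
$$y_k=\frac{(k-1)x_{k-1}+2z_{k-1}}{k+1},\qquad z_k=z_{k-1}-\frac k2(y_k-x_k),$$
*where $x_k$ is within $e\le R'/(T(T+1))$ of $p_k=\mathrm{prox}_{\lambda f}(y_k)$. Then $y_k$, $p_k$ and $x_k$ are within $3R'$ of $x^*$, and*
$$f(p_T)-f(x^*)\le\frac{8R'^2}{\lambda T^2}.$$
*The bound on $y_k$ uses only the accuracy of the steps before $k$.*

**Proof.** Put $S_k=k(k+1)/4$, $p_0=x_0$, and $\Delta_k=\lambda(f(p_k)-f(x^*))$. For $k\ge1$, let $v_k=y_k-p_k\in\lambda\,\partial f(p_k)$. By convexity,
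$$\begin{aligned}
S_k\Delta_k-S_{k-1}\Delta_{k-1}&\le\big\langle v_k,\ S_kp_k-S_{k-1}p_{k-1}-\tfrac k2x^*\big\rangle\\
&\le-S_k\|v_k\|^2+S_ke\|v_k\|+\tfrac k2\langle v_k,z_{k-1}-x^*\rangle.
\end{aligned}$$
Define $\Phi_k=\big(2S_k\Delta_k+\|z_k-x^*\|^2\big)^{1/2}$. Since $k^2/4\le S_k$,
$$2S_k\Delta_k+\big\|z_{k-1}-\tfrac k2v_k-x^*\big\|^2\le\Phi_{k-1}^2-S_k\|v_k\|^2+2S_ke\|v_k\|\le\Phi_{k-1}^2+S_ke^2.$$
The point $z_k$ is within $ke/2$ of $z_{k-1}-\frac k2v_k$. Hence $\Phi_k\le\Phi_{k-1}+2ke$, and so
$$\Phi_k\le R'+k(k+1)e\le2R'.$$
This gives the bound on $f(p_T)$, and it also gives $\|z_k-x^*\|\le2R'$.

Finally, $\|p_k-x^*\|\le\|y_k-x^*\|$, and $y_k$ is a convex combination of $x_{k-1}$ and $z_{k-1}$. By induction, $y_k$, $p_k$ and $x_k$ are within $2R'+ke\le3R'$ of $x^*$. ∎
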